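\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{obs}{Observation}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Y}{\mathcal Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Corr}{\operatorname{Corr}}

\title{A Sharp Threshold for Unbiased Adaptive Weights\\ in Dense Block Models with Many Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive weights procedures detect communities by alternating matrix products with entrywise likelihood-ratio tests. The analysis of Besold and Spokoiny covers one step and a fixed number of communities. We study how far iteration can go on the symmetric stochastic block model with $n$ vertices, $K\gtrsim\sqrt n$ communities and edge probabilities $\theta>\rho\ge n^{-1/2+\varepsilon}$. With $x=n/K^2$ and $y=(\theta-\rho)^2/(\rho(1-\rho))$, we find a sharp threshold at
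\[
1+y=\max_{h\ge0}\,(1+h)\exp\Big(-\frac{xh^2}{1+xh}\Big).
\]
It lies strictly below the Kesten--Stigum bound $xy=1$. For $K=\sqrt n$ it is $y=0.2778\ldots$. A constant factor above the threshold, a bias-corrected iteration that knows $K,\theta,\rho$ recovers all communities exactly, using $n^{o(1)}$ matrix multiplications. A constant factor below it, and for $K=o(n)$, no polynomial of degree $o(K)$ whose monomials have treewidth two can estimate whether two vertices share a community. This class contains every polynomial matrix iteration of that degree with the same bias correction. For each fixed $r\ge2$ and $\rho\ge n^{-1/r+\varepsilon}$ we prove the corresponding sharp threshold for treewidth $r$. For large $y$ it is $erxy^r=1$, so consecutive treewidths can be separated by powers of $n$.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Community detection with many communities}

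The best understood algorithms for community detection store a few numbers for each vertex. Spectral methods and belief propagation are of this kind. For a fixed number of communities their limit is the Kesten--Stigum bound, which is conjectured to be the limit of all efficient methods \cite{DKMZ}.

Other algorithms store a number for each \emph{pair} of vertices, expressing the evidence that the two belong together. They update this matrix by matrix products and entrywise functions. Counting common neighbors is the simplest example. Adaptive weights community detection (AWCD) \cite{AES,BS} iterates such updates.

The difference between the two kinds matters when there are many communities. Chin, Mossel, Sohn and Wein \cite{CMSW} discovered that the Kesten--Stigum bound can be crossed in polynomial time in sparse graphs with many more than $\sqrt n$ communities. Carpentier, Giraud and Verzelen \cite{CGV1,CGV2} extended this to denser graphs by counting increasingly complicated subgraphs. They located the threshold of low-degree polynomials up to logarithmic factors, and they left sharp constants open.

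We ask what a pairwise iteration can achieve in this regime, and whether the more complicated statistics are needed.

\subsection{Stochastic block model}

Throughout, $n$ is the total number of vertices. In \cite{BS} it denotes the size of one community.

\begin{defn}
Let $K\ge2$ and $0<\rho<\theta\le1$. In SBM$(n,K,\theta,\rho)$ the labels $z_1,\dots,z_n$ are independent and uniform on $\{1,\dots,K\}$. Given the labels, the entries $\Y_{ij}=\Y_{ji}$, $i<j$, of the adjacency matrix are independent Bernoulli variables. Their mean is $\theta$ if $z_i=z_j$ and $\rho$ otherwise. We write $W^*_{ij}=\one(z_i=z_j)$ and
\[
x=\frac n{K^2},\qquad y=\frac{(\theta-\rho)^2}{\rho(1-\rho)},\qquad
L_{ij}=\frac{(\theta-\rho)(\Y_{ij}-\rho)}{\rho(1-\rho)}\quad(i\ne j),\qquad L_{ii}=0 .
\]
\end{defn}

Thus $1+L_{ij}$ is the likelihood ratio of one entry, and $y$ is its $\chi^2$-divergence. All parameters may depend on $n$. An estimator $W$ achieves \emph{exact recovery} if $\PP(W=W^*)\to1$.

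When $\theta/\rho=o(K)$, the Kesten--Stigum bound is asymptotically $xy=1$. In the dense regime of this paper, Chen and Xu \cite{ChenXu} obtain exact recovery by convex optimization when $xy$ exceeds a large constant, and by counting common neighbors when $xy^2\gtrsim\log n$. For $K\le n^{1/2-\varepsilon}$, low-degree polynomials fail below the Kesten--Stigum bound \cite{CMSW}. For larger $K$, the results of \cite{CGV1,CGV2} place the low-degree threshold within logarithmic factors of $\theta-\rho=\lambda_c$, where
\begin{equation}\label{eq:lc}
\sup_{s\ge1}\frac{n\lambda_c^{2s}}{K\lambda_c^s+K^2\rho^s}=1 .
\end{equation}
It is asked in \cite{CGV1} whether $\lambda_c$ is the exact threshold for polynomial time when $K\ge\sqrt n$.

\subsection{Adaptive weights revisited}

AWCD \cite{AES} represents a local community of each vertex by a row of a matrix $W$. One step computes $W\Y W$, which counts the edges between local communities, and applies a likelihood-ratio test to each entry. Besold and Spokoiny \cite{BS} analyzed the first step for fixed $K$. They observed that the matrix product is biased, because it counts walks that reuse vertices, and that removing this bias improves the rate. Their fully unbiased version came without an efficient implementation, and they expected no gain in rate from further steps.

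We keep the alternation of products and likelihood ratios, and we remove the bias completely at every step. Let $1+V_{ij}$ be the current likelihood ratio in favor of $z_i=z_j$. A third vertex $u$ belongs to the common community with probability $1/K$, and it contributes a product of two weights. Adding these contributions and exponentiating suggests
\begin{equation}\label{eq:hnc}
V_{ij}=(1+L_{ij})e^{S_{ij}}-1,\qquad S_{ij}=\frac1K\sum_u(V_{iu}-S_{iu})V_{uj}.
\end{equation}
Subtracting $S_{iu}$ ensures that a chain of intermediate vertices is counted once. In the theory of liquids, equations of this form are known as the hypernetted-chain equations \cite{HNC}.

To prevent the reuse of vertices we use color coding \cite{AYZ}, as Hopkins and Steurer \cite{HS} did for self-avoiding walks. Put
\[
m=\lceil(\log\log n)^2\rceil,\qquad M=m^2,
\]
and fix a coloring $c:\{1,\dots,n\}\to\{1,\dots,M\}$ whose classes differ in size by at most one. We compute in the commutative algebra
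\[
\mathbb A=\mathbb R[\xi_1,\dots,\xi_M]/(\xi_1^2,\dots,\xi_M^2),\qquad
\Xi=\operatorname{diag}(\xi_{c(1)},\dots,\xi_{c(n)}).
\]
For $a\in\mathbb A$ and a set $P$ of colors, $a[P]$ denotes the coefficient of $\prod_{p\in P}\xi_p$. Inserting $\Xi$ into every matrix product deletes all terms that use a color twice. The result is Algorithm~\ref{alg}. Its exponential is a finite sum, because $S_{ij}$ has no constant term.

\begin{algorithm}
\caption{Unbiased adaptive weights}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input}: adjacency matrix $\Y$ and parameters $K,\theta,\rho$
\STATE $S=0$
\FOR{$l$ from $1$ to $m$}
\STATE $V_{ij}=(1+L_{ij})\exp(S_{ij})-1$ for all $i,j$
\STATE $S=K^{-1}(V-S)\,\Xi\,V$
\ENDFOR
\STATE $T_{ij}=\sum_P S_{ij}[P]$, summed over the sets $P$ of $m$ colors that avoid $c(i)$ and $c(j)$
\STATE compute $\mu_{ij}$ like $T_{ij}$, with the entries of $L$ replaced by $y$ and $K$ replaced by $K^2$
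\STATE \textbf{output}: $W_{ij}=\one(T_{ij}\ge\mu_{ij}/2)$ for $i\ne j$, and $W_{ii}=1$
\end{algorithmic}
\end{algorithm}

The contributions of this paper are the following. Thresholds are understood up to an arbitrarily small constant factor.
\begin{itemize}
\item For $K\gtrsim\sqrt n$ and $\rho\ge n^{-1/2+\varepsilon}$, Algorithm~\ref{alg} achieves exact recovery above an explicit curve that lies strictly below the Kesten--Stigum bound. At $K=\sqrt n$ the curve also lies below $\lambda_c$.
\item The curve is optimal among all polynomial matrix iterations with this bias correction, for degree $o(K)$ and $K=o(n)$. More generally, it is optimal among polynomials of that degree whose monomials have treewidth two.
\item For $K\gtrsim\sqrt n$ and $\rho\ge n^{-1/r+\varepsilon}$, treewidth $r$ has its own sharp threshold, which an algorithm attains with $n^{r+1+o(1)}$ operations. This gives a strict hierarchy inside the class of low-degree polynomials.
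\end{itemize}

Several ideas come from earlier work. Signed subgraph counts centered at $\rho$ are the statistics of \cite{CGV1,CGV2}. A threshold given by the growth rate of a family of graphs appears in the test for correlated graphs of Mao, Wu, Xu and Yu \cite{MWXY}. Representing a class of iterations by the shape of its monomials follows Montanari and Wein \cite{MW}, who related approximate message passing to trees. For a single hidden community, nonlinear message passing improves on the spectral threshold by a factor $e$ \cite{DM,HWX}. Our lower bound is set in the framework of \cite{SchW} and uses the orthogonal expansion method of \cite{SoW,CMSW}. The generating function behind our curve is known from the enumeration of series-parallel graphs \cite{BGKN}. To our knowledge, its role as a recovery threshold and the treewidth hierarchy are new.

Section~\ref{sec:results} states the results. Subsection~\ref{sub:alg} treats Algorithm~\ref{alg}, Subsection~\ref{sub:lower} the lower bound, and Subsection~\ref{sub:general} general treewidth. Section~\ref{sec:proofs} contains the proofs. Appendix~\ref{app} gives other forms of the thresholds.

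\section{Results}\label{sec:results}

\subsection{Exact recovery below the Kesten--Stigum bound}\label{sub:alg}

The function
\[
\Phi(x)=\max_{h\ge0}\,(1+h)\exp\Big(-\frac{xh^2}{1+xh}\Big)
\]
is continuous on $(0,\infty)$ and decreases strictly from $\infty$ to $1$. Let $x_2(y)$ be the solution of $\Phi(x)=1+y$. Let $\omega<2.38$ be the exponent of matrix multiplication.

\begin{thm}\label{thm:alg}
Fix $\varepsilon>0$. Suppose that
\[
K\ge\varepsilon\sqrt n,\qquad n\rho^2\ge n^\varepsilon,\qquad x\ge(1+\varepsilon)\,x_2(y).
\]
Then Algorithm~\ref{alg} achieves exact recovery on SBM$(n,K,\theta,\rho)$. It uses $n^{\omega+o(1)}$ arithmetic operations.
\end{thm}

\begin{rmk}
By Proposition~\ref{prop:curve} below, $y\,x_2(y)<1$ for every $y>0$. So the threshold is always strictly below the Kesten--Stigum bound. For $y\to\infty$ it becomes $xy^2=1/(2e)$. This should be compared with the condition $xy^2\gtrsim\log n$ for one round of counting common neighbors.
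\end{rmk}

\begin{rmk}
For $K=\sqrt n$ the threshold is
\[
y=\frac{1+\sqrt5}2\,e^{2-\sqrt5}-1=0.2778\ldots
\]
Let $\rho=n^{-a}$ with $0<a<1/2$. Equation \eqref{eq:lc} forces $\lambda_c^2\ge\rho$, whereas Algorithm~\ref{alg} succeeds when $(\theta-\rho)^2\ge0.28\rho$. So at $K=\sqrt n$ the answer to the question of \cite{CGV1} is negative. We make no claim about that question for $K\ge n^{1/2+\varepsilon}$.
\end{rmk}

\subsection{Optimality among unbiased iterations}\label{sub:lower}

We identify a graph $\alpha$ with its edge set and write $\Y^\alpha=\prod_{e\in\alpha}\Y_e$ and $L^\alpha=\prod_{e\in\alpha}L_e$. As in \cite{CMSW,CGV1}, we judge an estimator $f(\Y)$ of $W^*_{12}$ by
\[
\Corr(f)=\frac{\E[fZ]}{\sqrt{\E f^2\;\E Z^2}},\qquad Z=W^*_{12}-\frac1K .
\]

\begin{defn}
A graph $\alpha$ has \emph{width $r$} if $\alpha$ together with the edge $12$ has treewidth at most $r$. A polynomial has width $r$ if it is a linear combination of monomials $\Y^\alpha$ with $\alpha$ of width $r$.
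\end{defn}

The coefficients are arbitrary. They may depend on all parameters and need not be symmetric. Width two includes all forests, and it includes all unbiased matrix iterations in the following sense.

\begin{obs}\label{obs:width}
Take any coloring, with any number of colors. Let $A$ be obtained from $\Y$ and deterministic real matrices by linear combinations, transposition, entrywise products, and products $(B,B')\mapsto B\,\Xi\,B'$. If $P$ avoids $c(1)$ and $c(2)$, then $A_{12}[P]$ is a polynomial of width two and degree at most $2|P|+1$.
\end{obs}

A \emph{network} is a non-empty graph in which every edge lies on a simple path from $1$ to $2$. These two vertices are its \emph{poles}, and its other vertices are \emph{inner}. For $r\ge2$ and $k\ge0$ put
\[
a_k(y)=\frac1{k!}\sum_\beta y^{|\beta|},
\]
where $\beta$ runs over the networks of width $r$ with a fixed set of $k$ inner vertices. Let $x_r(y)$ be the radius of convergence of $\sum_k a_k(y)x^k$.

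\begin{prop}\label{prop:curve}
Let $r\ge2$ and $y>0$.
\begin{enumerate}
\item[(a)] We have $a_k(y)\le x_r(y)^{-(k+1)}$ for all $k$. Moreover, $a_k(y)^{1/(k+1)}\to1/x_r(y)$, locally uniformly in $y$.
\item[(b)] We have $\dfrac1{er(1+y)^r}\le x_r(y)\le\dfrac1{ery^r}$. For $y\le1$ we also have $x_r(y)\ge x_r(1)/y$.
\item[(c)] For $r=2$ the two definitions of $x_2(y)$ agree, and $y\,x_2(y)<1$.
\end{enumerate}
\end{prop}

The lower bound is non-asymptotic and needs no assumption on the density.

\begin{thm}\label{thm:lower}
Let $r\ge2$ and $0<\varepsilon<1$, and suppose that $x\le(1-\varepsilon)\,x_r(y)$. Then every non-zero polynomial $f$ of width $r$ and degree at most $\varepsilon K/2$ satisfies
\[
\Corr(f)^2\le\frac{2K}{\varepsilon n}.
\]
\end{thm}

\begin{rmk}
Theorem~\ref{thm:lower} is a statement about polynomials. It does not cover iterations that reuse vertices or apply discontinuous functions, such as the original AWCD. The last line of Algorithm~\ref{alg} is discontinuous too. Theorem~\ref{thm:general}(b) shows that the threshold is nevertheless attained inside the class.
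\end{rmk}

\subsection{General treewidth}\label{sub:general}

Storing a number for every $r$-tuple of vertices, instead of every pair, leads to width $r$.

\begin{thm}\label{thm:general}
Fix $r\ge2$ and $\varepsilon>0$. Suppose that
\begin{equation}\label{eq:assume}
K\ge\varepsilon\sqrt n,\qquad n\rho^r\ge n^\varepsilon,\qquad x\ge(1+\varepsilon)\,x_r(y).
\end{equation}
\begin{enumerate}
\item[(a)] There is an algorithm, given $K,\theta,\rho,\varepsilon$, that achieves exact recovery with $n^{r+1+o(1)}$ arithmetic operations.
\item[(b)] There are polynomials $f$ of width $r$ and degree at most $\log^2n$ with $\Corr(f)\to1$.
\end{enumerate}
\end{thm}

Under the first two conditions of \eqref{eq:assume}, and for $K=o(n)$, the best correlation at width $r$ therefore jumps from $0$ to $1$ at $x=x_r(y)$. The location of the jump is the same for all degrees between $\log^2n$ and $o(K)$.

\begin{rmk}\label{rmk:hierarchy}
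Let $K=n^\chi$ and $\rho=n^{-a}$ with $0<2\chi-1<ra<1$. By Proposition~\ref{prop:curve}(b), the threshold of width $r$ is asymptotically
\[
\theta_r=\sqrt\rho\,\Big(\frac{K^2}{ern}\Big)^{1/(2r)} .
\]
For example, $K=n^{0.55}$ and $\rho=n^{-0.1}$ give $\theta_r\asymp n^{-0.05+0.05/r}$ for $r=2,\dots,9$. Each additional unit of width gains a power of $n$, and no increase of the degree up to $o(K)$ can replace it. The scale $\rho^{1-\chi}=n^{-0.045}$ of \cite{CGV1,CGV2} is out of reach for every width below $10$. In this sense their complicated subgraphs are necessary.
\end{rmk}

\section{Proofs}\label{sec:proofs}

An \emph{$r$-tree} is built from an $r$-clique by repeatedly joining a new vertex to an existing $r$-clique. We use the following standard facts \cite{Bod}.
\begin{itemize}
\item[(T1)] Having treewidth at most $r$ is preserved by taking minors and by gluing two graphs along a clique. The complete graph on four vertices has treewidth three.
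\item[(T2)] Let $G$ have treewidth at most $r$, and let $R$ be a clique of $G$. After adding edges to $G$, one can order the vertices outside $R$ so that the neighbors of each vertex among $R$ and the earlier vertices form a clique of size at most $r$.
\item[(T3)] A graph of treewidth at most $r$ with more than $r$ vertices is a spanning subgraph of an $r$-tree. An $r$-tree with more than $r$ vertices is $r$-connected.
\end{itemize}
We also use the enumeration of labeled $r$-trees \cite{BP}.
\begin{itemize}
\item[(T4)] There are $(rk+1)^{k-1}$ $r$-trees consisting of a given $r$-clique and $k$ given further vertices. In $(rk)^{k-1}$ of them, the further vertices induce a connected graph.
\end{itemize}
Indeed, the two exponential generating functions are $e^{G(t)}$ and $G(t)$, where $G=te^{rG}$.

\begin{proof}[Proof of Observation~\ref{obs:width}]
We show the following by induction on the expression for $A$. Let $i\ne j$, and let $P$ avoid $c(i)$ and $c(j)$. Then $A_{ij}[P]$ is a combination of monomials $\Y^\alpha$ such that $\alpha\cup\{ij\}$ has treewidth at most two, and the vertices of $\alpha$ other than $i,j$ have distinct colors from $P$.

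This is clear for the initial matrices, linear combinations and transposition. In an entrywise product, the two factors use disjoint sets of colors. Their graphs are therefore glued along the edge $ij$, and $\Y_{ij}^2=\Y_{ij}$. In a product $B\,\Xi\,B'$, the two graphs are glued to the sides $iu$ and $uj$ of a triangle, where $c(u)\in P$. In both cases (T1) applies. The bound on the degree follows from (T2).
\end{proof}

Call a network a \emph{series network} if some inner vertex separates its poles. The next lemma is classical \cite{Duffin,BGKN}.

\begin{lem}\label{lem:sp}
Networks of width two have the following unique decompositions, and every such composition is a network of width two.
\begin{enumerate}
\item[(i)] A network is a non-empty union of series networks with disjoint sets of inner vertices and, possibly, the edge between the poles.
\item[(ii)] A series network is a non-series network from the first pole to a vertex $u$, followed by a network from $u$ to the second pole. The two share only $u$.
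\end{enumerate}
\end{lem}

\begin{proof}
For (i), split the inner vertices into connected components. Each component, with its edges to the poles, is a network. If it were not a series network, Menger's theorem would give two internally disjoint paths between the poles. These are linked inside the component. With the edge between the poles we would get a complete minor on four vertices, contrary to (T1).

For (ii), cut at the separating vertex closest to the first pole. The claims about width follow from (T1).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curve}]
(b) For large $k$, each network counted by $a_k$ is a subgraph of an $r$-tree on $k+2$ vertices. Such an $r$-tree has $rk+O(1)$ edges. By (T4), there are $k!\,(er+o(1))^k$ of them. This gives the lower bound on $x_r(y)$.

An $r$-tree that contains the edge $12$ is $2$-connected, so it is a network. By (T4), there are again $k!\,(er+o(1))^k$ of these. This gives the upper bound.

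A network with $k$ inner vertices has at least $k+1$ edges. Hence $a_k(y)\le y^{k+1}a_k(1)$ for $y\le1$, which gives the last claim.

(a) Put a network with $k$ inner vertices in series with one that has $k'$ inner vertices. By (T1) the result has width $r$. Given $k$, it determines both parts. Hence $a_{k+k'+1}\ge a_ka_{k'}$. By Fekete's lemma, $a_k^{1/(k+1)}$ converges to its supremum, which is $1/x_r(y)$.

By (T2), a network counted by $a_k$ has at most $rk+1$ edges. So $\log a_k(y)/(k+1)$ is an $r$-Lipschitz function of $\log y$, and the convergence is locally uniform.

(c) Write $\sum_ka_k(y)x^k=s+t$, where $s$ is the contribution of the series networks. Lemma~\ref{lem:sp} gives
\begin{equation}\label{eq:system}
s=xt(s+t),\qquad t=(1+y)e^s-1-s .
\end{equation}
Both right-hand sides are power series with non-negative coefficients. Iterating them from $(0,0)$ produces every network after finitely many steps. So $s+t$ is finite if and only if \eqref{eq:system} has a finite non-negative solution.

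With $h=s+t$, the system is equivalent to
\[
s=\frac{xh^2}{1+xh},\qquad 1+y=(1+h)e^{-s}.
\]
It is solvable if and only if $1+y\le\Phi(x)$. This identifies the radius of convergence, and it shows that the series converges at $x=x_2(y)$. Paths alone contribute $\sum_kx^ky^{k+1}$, so $y\,x_2(y)<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct a random variable $U$ of small norm that has the same inner products as $Z$ with all admissible polynomials. Let $D=\varepsilon K/2$. Let $\mathcal N$ be the set of networks of width $r$ on $\{1,\dots,n\}$ with at most $D$ edges. For $\beta\in\mathcal N$, let $k(\beta)$ be its number of inner vertices, and let $A_\beta$ be the event that all vertices of $\beta$ have different labels. Since $k(\beta)+1\le D$,
\begin{equation}\label{eq:rainbow}
\PP(A_\beta)=\prod_{j=1}^{k(\beta)+1}\Big(1-\frac jK\Big)\ge\Big(1-\frac\varepsilon2\Big)^{k(\beta)+1}.
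\end{equation}
Define
\[
U=\Big(1-\frac1K\Big)\sum_{\beta\in\mathcal N}K^{-k(\beta)-1}\,L^\beta\,\frac{\one(A_\beta)}{\PP(A_\beta)} .
\]
We claim that
\begin{equation}\label{eq:dual}
\E[U\Y^\alpha]=\E[Z\Y^\alpha]\qquad\text{for every $\alpha$ of width $r$ with $|\alpha|\le D$.}
\end{equation}

Call a set of edges \emph{monochromatic} if each of its edges joins equal labels. A set $F$ is monochromatic with probability $K^{-\rk F}$, where $\rk F$ is the size of a spanning forest of $F$. With $t=(\theta-\rho)/\rho$ we have
\begin{equation}\label{eq:fk}
\E[\Y^\alpha\mid z]=\rho^{|\alpha|}\sum_{F\subseteq\alpha}t^{|F|}\,\one(F\text{ is monochromatic}).
\end{equation}
If $F$ does not connect $1$ and $2$, then $z_1$ and $z_2$ remain independent and uniform given that $F$ is monochromatic. Therefore
\begin{equation}\label{eq:target}
\E[Z\Y^\alpha]=\Big(1-\frac1K\Big)\rho^{|\alpha|}\sum_{\substack{F\subseteq\alpha\\F\text{ connects }1,2}}t^{|F|}K^{-\rk F}.
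\end{equation}

Now condition on labels for which $A_\beta$ holds. Every $e\in\beta$ then has $\E[L_e\mid z]=0$ and $\E[L_e\Y_e\mid z]=t\,\E[\Y_e\mid z]$. So $\E[L^\beta\Y^\alpha\mid z]$ equals $t^{|\beta|}\E[\Y^\alpha\mid z]$ if $\beta\subseteq\alpha$, and it vanishes otherwise.

Write $F'\perp\beta$ if no component of $F'$ contains two vertices of $\beta$. Given $A_\beta$, a set $F'$ is monochromatic with probability $K^{-\rk F'}$ if $F'\perp\beta$, and with probability zero otherwise. Every network contained in $\alpha$ belongs to $\mathcal N$, and $\rk\beta=k(\beta)+1$. Hence \eqref{eq:fk} gives
\begin{equation}\label{eq:cert}
\E[U\Y^\alpha]=\Big(1-\frac1K\Big)\rho^{|\alpha|}
\sum_{\substack{\beta\subseteq\alpha\\\text{network}}}\ \sum_{\substack{F'\subseteq\alpha\\F'\perp\beta}}t^{|\beta|+|F'|}K^{-\rk\beta-\rk F'}.
\end{equation}

The sums in \eqref{eq:target} and \eqref{eq:cert} agree term by term. Given $F$, let $\beta$ consist of the edges of $F$ that lie on a simple path from $1$ to $2$ in $F$, and let $F'=F\setminus\beta$. If we add an extra edge between $1$ and $2$, then $\beta$ and this edge form a maximal $2$-connected subgraph. So no path in $F'$ joins two vertices of $\beta$, that is, $F'\perp\beta$. Conversely, let $F'\perp\beta$. Then $F'$ is disjoint from $\beta$, the ranks add, and no simple path from $1$ to $2$ in $\beta\cup F'$ uses an edge of $F'$. This proves \eqref{eq:dual}.

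The summands of $U$ are orthogonal. Indeed, on $A_\beta\cap A_{\beta'}$, an edge that lies in exactly one of $\beta,\beta'$ contributes a conditionally independent factor of mean zero. Also $\E[(L^\beta)^2\mid A_\beta]=y^{|\beta|}$. By \eqref{eq:dual} and the Cauchy--Schwarz inequality, $\Corr(f)^2\le\E U^2/\E Z^2$. We have $\E Z^2=K^{-1}(1-K^{-1})$. Using \eqref{eq:rainbow} and Proposition~\ref{prop:curve}(a), we obtain
\begin{align*}
\Corr(f)^2&\le K\sum_{\beta\in\mathcal N}\frac{K^{-2k(\beta)-2}\,y^{|\beta|}}{\PP(A_\beta)}
\le\frac1K\sum_{k\ge0}\frac{x^ka_k(y)}{(1-\varepsilon/2)^{k+1}}\\
&\le\frac1{Kx_r(y)}\sum_{k\ge0}\frac{(1-\varepsilon)^k}{(1-\varepsilon/2)^{k+1}}
=\frac2{\varepsilon Kx_r(y)}\le\frac2{\varepsilon Kx}=\frac{2K}{\varepsilon n}.\qedhere
\end{align*}
\end{proof}

We turn to the upper bounds. From now on we assume \eqref{eq:assume}, we take $\varepsilon\le1$ without loss of generality, and we let $n$ be large. Positive constants $c_0,C$ depend only on $r$ and $\varepsilon$. Put
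\[
\tau=\theta/\rho,\qquad Q=x(1+y)^r,\qquad J=\lceil\log n\rceil .
\]

\begin{lem}\label{lem:edge}
We have $1+y\le\tau$ and $|L_e|\le\tau$. If $e$ is monochromatic, then
\[
\E[L_e\mid z]=y,\qquad |\E[L_e^j\mid z]|\le y\tau^{j-1}\quad(j\ge1).
\]
Otherwise
\[
\E[L_e\mid z]=0,\qquad\E[L_e^2\mid z]=y,\qquad|\E[L_e^j\mid z]|\le y\tau^{j-2}\quad(j\ge2).
\]
Moreover,
\begin{equation}\label{eq:basic}
erQ\ge1+\varepsilon,\qquad\frac{\tau^r}{KQ}\le\sqrt{er}\;n^{-\varepsilon/2},\qquad\frac nK\ge\frac{n^{\varepsilon/2}}{\sqrt{er}} .
\end{equation}
\end{lem}

\begin{proof}
The likelihood ratio $1+L_e$ takes values in $[0,\tau]$. Under Bernoulli$(\rho)$ it has mean $1$ and variance $y$. This gives the moment bounds. Its mean under Bernoulli$(\theta)$ is
\[
1+y=\frac{\theta^2}\rho+\frac{(1-\theta)^2}{1-\rho},
\]
so $\rho\tau^2\le1+y\le\tau\le1/\rho$.

The first part of \eqref{eq:basic} follows from Proposition~\ref{prop:curve}(b). Next,
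\[
\tau^r\le\Big(\frac{1+y}\rho\Big)^{r/2}=K\Big(\frac Q{n\rho^r}\Big)^{1/2},\qquad
\Big(\frac nK\Big)^2=\frac{nQ}{(1+y)^r}\ge Qn\rho^r .
\]
These give the other two parts.
\end{proof}

\begin{defn}
Let $R$ be a set of $q$ vertices, called \emph{roots}, where $2\le q\le r$. A \emph{motif} is a graph $H$ on $R$ and $m$ inner vertices, with no edge inside $R$, such that:
\begin{itemize}
\item[(M1)] $H$ together with the clique on $R$ has treewidth at most $r$;
\item[(M2)] the inner vertices induce a connected graph, and every root has an inner neighbor;
\item[(M3)] every inner vertex has two paths to $R$ that share only their first vertex.
\end{itemize}
A motif is \emph{colorful} if its inner vertices have distinct colors, none of which occurs in $R$.
\end{defn}

Fix $y_1$ with $(1+1/y_1)^r\le1+\varepsilon/2$. We use one of two families of motifs.
\begin{itemize}
\item If $r=2$ or $y\le y_1$, let $q=2$. Take the series networks of width $r$ with poles $R$ and $m$ inner vertices.
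\item Otherwise let $q=r$. Take the $r$-trees that contain the clique on $R$ and have $m$ further vertices inducing a connected graph. Delete the edges inside $R$.
\end{itemize}
Both families satisfy (M1)--(M3). For the second, (M3) follows from (T3) and Menger's theorem. For $r=2$, the graphs of the second kind are series networks, so they belong to the first family.

Let $\mathcal H_R$ be either the whole family or its colorful members. Lemmas~\ref{lem:signal}--\ref{lem:moments} hold for both choices. Define
\[
X_H=K^{-m}L^H,\qquad T_R=\sum_{H\in\mathcal H_R}X_H,\qquad\mu=\mu_R=K^{-2m}\sum_{H\in\mathcal H_R}y^{|H|}.
\]
Let $\E_R$ denote expectation given the labels of $R$, and let $I_R$ be the indicator that these labels are all equal. By (M2) and Lemma~\ref{lem:edge},
\begin{equation}\label{eq:mean}
\E_RX_H=I_R\,K^{-2m}y^{|H|},\qquad\E_RT_R=I_R\,\mu .
\end{equation}

\begin{lem}\label{lem:signal}
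We have $\mu\ge\log^6n$ and $\mu\ge(c_0Q)^m$.
\end{lem}

\begin{proof}
The number of possible sets of inner vertices is at least
\[
\binom{M-r}m\Big\lfloor\frac nM\Big\rfloor^m\ge\frac{n^m}{4\,m!}.
\]

Suppose that $y\le y_1$. Since $x_r(y)\le x\le\varepsilon^{-2}$, Proposition~\ref{prop:curve}(b) bounds $y$ away from zero. An edge followed by a network is a series network. So Proposition~\ref{prop:curve}(a) gives
\[
\mu\ge\tfrac14\,x^m\,y\,a_{m-1}(y)\ge\Big((1-o(1))\frac x{x_r(y)}\Big)^m .
\]
Here $x/x_r(y)$ is at least $1+\varepsilon$, and it is at least a constant times $Q$.

Suppose that $y>y_1$. Then (T4) and the choice of $y_1$ give
\[
\mu\ge\frac{(rm)^{m-1}}{4\,m!}\,(xy^r)^m\ge\Big((1-o(1))\frac{erQ}{1+\varepsilon/2}\Big)^m,
\]
and $erQ\ge1+\varepsilon$.

In both cases the claims follow, since $m/\log\log n\to\infty$.
\end{proof}

Call a tuple $(H_1,\dots,H_p)$ of motifs \emph{connected} if its indices cannot be split into two non-empty groups whose motifs have no inner vertex in common. The next lemma is the main estimate. Its second part says that only one kind of overlap matters, namely two identical motifs.

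\begin{lem}\label{lem:overlap}
Let $H_1,\dots,H_p\in\mathcal H_R$ have $v$ distinct inner vertices in total. Then
\begin{equation}\label{eq:crude}
\Big|\E_R\prod_{a=1}^pX_{H_a}\Big|\le n^{-v}(CQ)^{pm}.
\end{equation}
If the tuple is connected and $p\ge2$, then
\begin{equation}\label{eq:fine}
\Big|\E_R\prod_{a=1}^pX_{H_a}\Big|\le n^{-v}(CQ)^{pm}n^{-\varepsilon p/8}+\one(p=2,\,H_1=H_2)\,K^{-2m}y^{|H_1|}.
\end{equation}
Inequality \eqref{eq:fine} also holds with every $X_{H_a}$ replaced by $X_{H_a}-\E_RX_{H_a}$.
\end{lem}

\begin{proof}
\emph{Step 1: decomposition by labels.} Let $G$ be the union of the motifs, and let $j_e$ be the number of indices $a$ with $e\in H_a$. We split the expectation according to the set $F$ of monochromatic edges of $G$. There are at most $2^{rpm}$ such sets. By Lemma~\ref{lem:edge}, a set $F$ contributes only if
\begin{equation}\label{eq:twice}
j_e\ge2\qquad\text{for all }e\in G\setminus F.
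\end{equation}
Fix such an $F$. Consider its components on the vertex set of $G$, including isolated vertices. Call a component \emph{free} if it contains no root, and let $g$ be the number of free components. The conditional probability of $F$ is at most $K^{-(v-g)}$. Put
\[
\Delta=pm-v-g,\qquad b=\sum_{e\in F}(j_e-1)+\sum_{e\in G\setminus F}(j_e-2).
\]
By Lemma~\ref{lem:edge} and $n=xK^2$, the contribution of $F$ is at most
\begin{equation}\label{eq:contrib}
K^{-pm}K^{-(v-g)}y^{|G|}\tau^b=n^{-v}\,x^vK^{-\Delta}y^{|G|}\tau^b
\end{equation}
in absolute value.

\emph{Step 2: counting edges.} We claim that
\begin{equation}\label{eq:count}
b\le r\Delta,\qquad|G|+b\le r(v+\Delta).
\end{equation}
Go through $H_1,\dots,H_p$ in turn, and visit the inner vertices of each motif in the order given by (M1) and (T2). This makes $pm$ visits. Charge each occurrence of an edge in a motif to the visit of its later endpoint in that motif, where roots count as earliest. Each visit is charged at most $r$ occurrences.

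The number $b$ counts the occurrences after the first of edges in $F$, and the occurrences after the second of the other edges. Call these \emph{surplus} occurrences. The first visit to a vertex is charged only first occurrences, so it is charged no surplus.

Now let $A$ be a free component. Some edge of $G$ leaves $A$. By \eqref{eq:twice}, its endpoint in $A$ is visited at least twice. Consider the earliest visit that returns to an already visited vertex $w\in A$. Only one earlier motif contains $w$, so this visit is charged only first and second occurrences. Suppose it were charged the second occurrence of an edge $ww'\in F$. Then $w'\in A$ would lie in the earlier motif, and it would be visited before $w$ in the present one. That would be an earlier return, which is impossible. So this visit is charged no surplus either.

We have found $v+g$ distinct visits without surplus. This proves $\Delta\ge0$ and the first inequality in \eqref{eq:count}.

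The number $|G|+b$ counts all occurrences except the first occurrences of edges outside $F$. The first visit to a free component is charged only edges that leave this component, and these occur for the first time. Hence $|G|+b\le r(pm-g)$, which is the second inequality.

Since $1+y\le\tau$, \eqref{eq:count} gives
\[
y^{|G|}\tau^b\le(1+y)^{rv}(1+y)^{r\Delta-b}\tau^b\le(1+y)^{rv}\tau^{r\Delta}.
\]
By \eqref{eq:basic}, the bound \eqref{eq:contrib} is therefore at most
\begin{equation}\label{eq:delta}
n^{-v}Q^v\Big(\frac{\tau^r}K\Big)^\Delta=n^{-v}Q^{pm-g}\Big(\frac{\tau^r}{KQ}\Big)^\Delta\le n^{-v}(erQ)^{pm}n^{-\varepsilon\Delta/2}.
\end{equation}
Summing over $F$ proves \eqref{eq:crude}.

\emph{Step 3: a lower bound on $\Delta$.} Let the tuple be connected, with $p\ge2$. Let $\nu_w$ be the number of visits to the inner vertex $w$, and call $w$ \emph{repeated} if $\nu_w\ge2$. For a component $A$, let $s(A)$ be the sum of $\nu_w-1$ over its inner vertices. Then
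\[
\Delta=\sum_{A\text{ not free}}s(A)+\sum_{A\text{ free}}(s(A)-1),
\]
and $s(A)\ge1$ for every free $A$.

Suppose that $A$ is free and $s(A)=1$. Then $A$ has exactly one repeated vertex $w$, and $\nu_w=2$. By \eqref{eq:twice}, every edge that leaves $A$ does so at $w$. If $A$ had another vertex, both of its paths from (M3) would pass through $w$. Hence $A=\{w\}$, and every edge at $w$ lies in both motifs that contain $w$. Call such a vertex \emph{paired}.

Every other free component has $s(A)\le2(s(A)-1)$. Since $\nu_w\le2(\nu_w-1)$ for repeated $w$, we get
\begin{equation}\label{eq:unpaired}
\sum_{w\text{ repeated, not paired}}\nu_w\le4\Delta .
\end{equation}

Every motif of the tuple contains a repeated vertex. Suppose that all repeated vertices of some $H_a$ are paired. Let $w$ be one of them, shared with $H_{a'}$. The inner neighbors of $w$ lie in both motifs. So they are repeated, and hence paired, with the same two motifs. By (M2), this extends to all inner vertices of $H_a$. Therefore $H_a=H_{a'}$, and no other motif shares an inner vertex with them. It follows that $p=2$, $H_1=H_2$ and $F=\emptyset$. This case contributes at most $K^{-2m}y^{|H_1|}$.

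In every other case, each motif contains a repeated vertex that is not paired. Then \eqref{eq:unpaired} gives $\Delta\ge p/4$. Together with \eqref{eq:delta}, this proves \eqref{eq:fine}.

\emph{Step 4: centering.} Given the labels of $R$, groups of motifs without common inner vertices are independent. Expand the centered product into $2^p$ terms. One of them is the uncentered moment. Each of the others is, up to sign, a product of uncentered moments of $\ell\ge2$ connected subtuples that partition the indices. Let these have lengths $p_i$ and $v_i$ inner vertices.

The whole tuple is connected, so
\[
\sum_iv_i\ge v+\ell-1\ge v+\ell/2 .
\]
Apply \eqref{eq:fine} to the subtuples with $p_i\ge3$, and \eqref{eq:crude} to the others. Each subtuple gains an additional factor $n^{-1/2}$, which is at most $n^{-\varepsilon p_i/8}$ when $p_i\le2$. So each term is at most $n^{-v}(CQ)^{pm}n^{-\varepsilon p/8}$. The factor $2^p$ is absorbed by enlarging $C$.
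\end{proof}

\begin{lem}\label{lem:moments}
Let $\eta=4J/\log^3n$. Then
\[
\E_R(T_R-I_R\mu)^{2J}\le(\eta\mu)^{2J},\qquad
\sum_{H_1,\dots,H_{2J}\in\mathcal H_R}\Big|\E_R\prod_{a=1}^{2J}X_{H_a}\Big|\le\big((I_R+\eta)\mu\big)^{2J}.
\]
\end{lem}

\begin{proof}
Let $2\le p\le2J$. The number of $p$-tuples with $v$ distinct inner vertices is at most
\[
n^v\Big((pm)^m\,2^{(m+r)^2}\Big)^p=n^{v+o(p)},
\]
uniformly in $p$. There are at most $pm$ values of $v$. By Lemma~\ref{lem:signal}, $(CQ)^m\le n^{o(1)}\mu$. So Lemma~\ref{lem:overlap} bounds the sum of the absolute values of the moments of all connected $p$-tuples by
\[
\big(\mu n^{-\varepsilon/9}\big)^p+\one(p=2)\,\mu\le\Big(\frac{2\mu}{\log^3n}\Big)^p .
\]
This holds with and without centering.

The moment of an arbitrary tuple factorizes over its maximal connected subtuples. There are at most $p^p$ partitions of $p$ indices. So the $p$-tuples in which no motif is isolated contribute at most $(\eta\mu)^p$ in total.

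A centered moment vanishes if some motif is isolated. This gives the first claim. Without centering, the sum over each isolated motif is at most $I_R\mu$, by \eqref{eq:mean}. The second sum is therefore at most
\[
\sum_{p=0}^{2J}\binom{2J}p(I_R\mu)^{2J-p}(\eta\mu)^p=\big((I_R+\eta)\mu\big)^{2J}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(a) Use the colorful motifs. By Lemma~\ref{lem:moments} and Markov's inequality,
\[
\PP\big(|T_R-I_R\mu_R|\ge\mu_R/2\big)\le(2\eta)^{2J}.
\]
This is smaller than every fixed power of $1/n$. So with probability tending to one,
\begin{equation}\label{eq:correct}
\one(T_R\ge\mu_R/2)=I_R\qquad\text{for all sets $R$ of $q$ vertices.}
\end{equation}
By \eqref{eq:basic} and the Chernoff bound, all communities have at least $r$ members with probability tending to one. Put $W_{ij}=1$ if and only if some $R$ containing $i$ and $j$ has $T_R\ge\mu_R/2$. On these two events, $W=W^*$.

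To compute all $T_R$, name the inner vertices of a colorful motif by their colors. This leaves $n^{o(1)}$ choices for the set of colors and the graph. For each choice, sum out the inner vertices one at a time, each over its color class, in the reverse of the order in (T2). Every summation involves at most $r+1$ indices and costs $n^{r+1+o(1)}$ operations. For each $R$, add the results over the color sets that avoid the colors of $R$. The numbers $\mu_R$ are computed in the same way.

(b) Use all motifs, so that $\mu$ does not depend on $R$. Let
\[
F_R=\mu^{-J}\sum\prod_{a=1}^JX_{H_a},
\]
where the sum runs over the $J$-tuples with pairwise disjoint sets of inner vertices. If $1,2\in R$, then $F_R$ has width $r$ by (M1) and (T1). Its degree is at most $rmJ\le\log^2n$.

Lemma~\ref{lem:moments} gives $\E_RF_R^2\le(I_R+\eta)^{2J}$. Suppose that $I_R=1$. By \eqref{eq:mean} and symmetry, $\E_RF_R$ is then the probability that $J$ independent uniform $m$-subsets of the non-roots are disjoint. This probability is $1-o(1)$. Since $\eta J\to0$, we obtain
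\begin{equation}\label{eq:FR}
\E_R(F_R-1)^2=o(1)\quad\text{if }I_R=1,\qquad\E_RF_R^2\le\eta^{2J}\quad\text{if }I_R=0 .
\end{equation}

Let $R$ run over the $q$-sets that contain $1$ and $2$. Put
\[
N=\sum_RI_R,\qquad N_0=\binom{n-2}{q-2}K^{2-q},\qquad f=\frac1{N_0}\sum_RF_R .
\]
Then $N_0\ge1$ and $\E N=N_0/K$. We have
\[
f-W^*_{12}=\frac1{N_0}\sum_R(1-I_R)F_R+\frac1{N_0}\sum_RI_R(F_R-1)+\Big(\frac N{N_0}-W^*_{12}\Big),
\]
and we show that each term has second moment $o(1/K)$.

The first term has $L^2$-norm at most $n^r\eta^J$, by \eqref{eq:FR}.

The third term vanishes if $z_1\ne z_2$. Given $z_1=z_2$, we have $N=\binom B{q-2}$ with $B$ binomial with parameters $n-2$ and $1/K$. Since $n/K\to\infty$, it follows that $N/N_0\to1$ in $L^2$ under this conditioning.

The square of the second term is at most $N_0^{-2}N\sum_RI_R(F_R-1)^2$. On the event $N\le2N_0$ this has expectation $o(1/K)$, by \eqref{eq:FR}. The complementary event has probability at most $\exp(-n^{\varepsilon/3})$, by \eqref{eq:basic} and the Chernoff bound. Its contribution is negligible, because $|L_e|\le1/\rho\le n$ implies $|F_R|\le\exp(\log^3n)$.

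Thus $\E(f-Z)^2=o(1/K)=o(\E Z^2)$, and $\Corr(f)\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $i\ne j$, and let $P$ avoid $c(i)$ and $c(j)$. Let $\mathcal N_{ij}(P)$ be the set of networks of width two with poles $i,j$ whose inner vertices carry each color of $P$ exactly once, and no other color. We claim that after $l$ passes through the loop, and for $|P|\le l$,
\begin{equation}\label{eq:invariant}
S_{ij}[P]=K^{-|P|}\sum_{\substack{\beta\in\mathcal N_{ij}(P)\\\beta\text{ series}}}L^\beta .
\end{equation}
For $l=0$ both sides vanish. Suppose that \eqref{eq:invariant} holds for $l$.

The coefficient $\exp(S_{ij})[P]$ is the sum, over all partitions of $P$, of the product of the coefficients of $S_{ij}$ on the parts. So by Lemma~\ref{lem:sp}(i), the next matrix $V$ satisfies
\[
V_{ij}[P]=K^{-|P|}\sum_{\beta\in\mathcal N_{ij}(P)}L^\beta\qquad(|P|\le l).
\]
Hence $(V-S)_{ij}[P]$ is the corresponding sum over the non-series networks. For $|P|\le l+1$, the new value of $S_{ij}[P]$ is
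\[
\frac1K\sum_{u:\,c(u)\in P}\ \sum_{P_1\sqcup P_2=P\setminus\{c(u)\}}(V-S)_{iu}[P_1]\;V_{uj}[P_2].
\]
Here $u\notin\{i,j\}$, and $P_1,P_2$ avoid the colors of $i,j,u$. Lemma~\ref{lem:sp}(ii) now gives \eqref{eq:invariant} for $l+1$.

With $l=m$ we see that $T_{ij}$ and $\mu_{ij}$ are the quantities $T_R$ and $\mu_R$ for $r=2$, $R=\{i,j\}$ and the colorful motifs. Exact recovery follows from \eqref{eq:correct}.

A product of two matrices over $\mathbb A$ takes $3^M=n^{o(1)}$ products of real matrices. The entrywise operations cost $n^{2+o(1)}$. There are $m=n^{o(1)}$ passes, so the total cost is $n^{\omega+o(1)}$.
\end{proof}

\appendix

\section{Equivalent formulations of the thresholds}\label{app}

The maximum in $\Phi(x)$ is attained where $(1+xh)^2=(1+h)/h$. With $u=1/(1+xh)$, the threshold of Theorem~\ref{thm:alg} becomes the curve
\[
x=\frac{(1-u)(1-u^2)}{u^3},\qquad1+y=\frac1{1-u^2}\exp\Big(-\frac{u^2}{1+u}\Big),\qquad0<u<1 .
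\]
This is the singularity curve of series-parallel networks in \cite{BGKN}. Three cases are of interest.
\begin{itemize}
\item As $u\to0$, we have $x\sim u^{-3}$ and $y\sim u^3$. So the curve approaches the Kesten--Stigum bound as $K/\sqrt n\to0$.
\item The value $u=(\sqrt5-1)/2$ gives $x=1$ and $1+y=\frac{1+\sqrt5}2e^{2-\sqrt5}$.
\item As $u\to1$, we have $xy^2\to1/(2e)$. This is the case $r=2$ of Remark~\ref{rmk:hierarchy}.
\end{itemize}

Finally, fix $y$ and let $r$ grow. Every graph on $r+1$ vertices that contains a fixed Hamiltonian path from $1$ to $2$ is a network of width $r$. Hence $a_{r-1}(y)\ge y^r(1+y)^{r(r-1)/2}/(r-1)!$, and Proposition~\ref{prop:curve}(a) gives
\[
x_r(y)\le\frac r{y\,(1+y)^{(r-1)/2}}\longrightarrow0\qquad(r\to\infty).
\]
So for constants $0<\rho<\theta$ and $K\asymp\sqrt n$, Theorem~\ref{thm:general} always gives exact recovery in polynomial time, with an exponent that grows as the signal weakens. The same trade-off is familiar from planted clique \cite{AKS}. Theorems~\ref{thm:lower} and~\ref{thm:general} give its exact form in terms of treewidth.

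\end{document}
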